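# How Many Parameters Is a Spurious Functional Principal Component Worth?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The conditional likelihood criteria used in functional principal component analysis (FPCA) count each added component either as one parameter or as $n$ parameters, one score per curve. We ask how much a spurious component actually improves the likelihood. We consider finite-rank curves, each observed with error at $m\ge2$ independent random times, and local linear estimators with a common bandwidth $h$. We impose smoothness and moment conditions, and require that $nh^3$ grow polynomially and that $nm^2h^7\to0$. The improvement then has exact order $(n/h)^{1/2}$, whether $m$ is fixed or diverges. This is the minimal order of a consistent penalty, and under a boundary condition we find the critical constant. The main step is an exact limit for the first null eigenvalue of the smoothed covariance, obtained from free probability. In this regime the pseudo-AIC selects the largest candidate model with probability tending to one. The conditional AIC overfits with probability tending to zero, is consistent when $m\to\infty$, and has an explicit underfitting threshold when $m$ is fixed.

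**Key Words:** Akaike information criterion; Free probability; Functional data analysis; Kernel smoothing; Minimal penalty; Principal components.

**Short title:** Spurious Components in Functional Data

## 1 Introduction

Most applications of FPCA begin by choosing the number of components. For noisy curves observed at irregular times, a standard approach is to smooth the covariance, predict the scores by conditional expectation (the PACE method), and penalize the resulting conditional likelihood. Yao, Müller and Wang (2005) counted each component as one parameter. Li, Wang and Carroll (2013), henceforth LWC, counted it as $n$ parameters. A third natural count is $1/h$, the effective dimension of an estimated eigenfunction.

LWC proved consistency for criteria in the style of Bai and Ng (2002), assuming that $m\to\infty$ and that the penalty per component is of larger order than $n$. Their own AIC, with penalty $2n$, falls outside this theorem, and they attributed its occasional overfitting to a slightly insufficient penalty. Yet it worked unexpectedly well for sparse data, and it selected the true order in every run of their experiment with $n=2000$. The criterion of Yao et al. nearly always overfitted. Further numerical comparisons were given by Zhang, Sang and Qin (2025).

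These observations concern eigenvalues whose population value is zero. The perturbation theory of Hall, Müller and Wang (2006) and Li and Hsing (2010) treats positive eigenvalues. So do its recent extensions to diverging indices by Zhou, Wei and Yao (2025), Yan and Yao (2026) and Cai, Li and Hu (2026). For the null eigenvalues, LWC used the Hilbert–Schmidt error of the covariance estimator as an upper bound. In multivariate analysis the edge of the noise spectrum is known and has been used for order selection (Onatski, 2010; Bai, Choi and Fujikoshi, 2018). We know of no corresponding result for a smoothed covariance, and of no evaluation of the likelihood gained by a spurious component.

We provide both, under the conditions of Section 2. The leading null eigenvalues have exact order $\{nm(m-1)h\}^{-1/2}$, which is smaller than the Hilbert–Schmidt bound by at least a factor of order $h^{1/2}$. The first of them has an explicit limit on this scale. A spurious component is then worth of order $(n/h)^{1/2}$ parameters, the geometric mean of the counts $n$ and $1/h$. The reason is that it brings $n$ new scores, each of which PACE shrinks by a factor of order $(nh)^{-1/2}$. Because $m$ cancels, the minimal order of the penalty is the same for sparse and dense data.

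The random matrix tools are those of Lehner (1999), Bandeira, Boedihardjo and van Handel (2023), Brailovskaya and van Handel (2024) and Bandeira, Cipolloni, Schröder and van Handel (2024). The notion of a minimal penalty is due to Birgé and Massart (2007).

Section 2 gives the model and the estimators, Section 3 the results, and Section 4 an example. Section 5 discusses limitations. The proofs are in the Supplementary Material, which follows the references.

## 2 Functional principal component analysis

### 2.1 Data structure and model assumptions

For $i\le n$ and $j\le m$, we observe $t_{ij}\in[0,1]$ and
$$W_{ij}=X_i(t_{ij})+U_{ij},\qquad X_i=\mu+\sum_{k=1}^{p_0}\xi_{ik}\psi_k .$$
The $\psi_k$ are orthonormal. The scores are centered and uncorrelated, with variances $\omega_k$. The errors are centered, with variance $\sigma^2>0$. Put $N=nm$, $M=m(m-1)$, $C(s,t)=\mathrm E\{X(s)X(t)\}$ and $R(s,t)=C(s,t)-\mu(s)\mu(t)$.

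Let $K$ be a kernel, $h$ a bandwidth and $\tilde\sigma^2$ a pilot estimator of $\sigma^2$. We assume the following.

**(C.1)** The times, the score vectors and the errors form three independent i.i.d. families. Scores and errors have finite moments of all orders. The times have a positive density $f\in C^2[0,1]$.

**(C.2)** The order $p_0\ge0$ is fixed, $\mu,\psi_k\in C^2[0,1]$, and $\omega_1>\dots>\omega_{p_0}>0$.

**(C.3)** $K$ is a symmetric density that is Lipschitz on $\mathbb R$ and vanishes outside $[-1,1]$.

**(C.4)** Either $m\ge2$ is fixed or $m\to\infty$. Also $nh^3\ge n^{c}$ for some $c>0$, and $nm^2h^7\to0$.

**(C.5)** $\tilde\sigma^2\to\sigma^2$ in probability.

For any $\epsilon>0$, condition (C.4) admits the usual bandwidths $h\asymp(nm^2)^{-1/6}$ for $m\le n^{1/2-\epsilon}$ and $h\asymp(nm)^{-1/5}$ for $m\le n^{2/3-\epsilon}$. It thus covers both sides of the sparse-to-dense transition at $m\asymp n^{1/4}$. No Gaussian assumption is made.

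### 2.2 Estimators and criteria

We use the estimators of LWC with equal bandwidths for the mean and the covariance. Let $\hat\mu$ be the local linear smoother of the $W_{ij}$. Let $\hat C$ be the local linear smoother of the products $W_{ij}W_{ik}$, $j\ne k$, with the product kernel. Let $\hat\omega_1\ge\hat\omega_2\ge\cdots$ be the positive eigenvalues of $\hat R(s,t)=\hat C(s,t)-\hat\mu(s)\hat\mu(t)$, with orthonormal eigenfunctions $\hat\psi_k$.

For a function $g$, write $\boldsymbol g_i=\{g(t_{i1}),\dots,g(t_{im})\}^{\rm T}$. Put $\boldsymbol\epsilon_i=\boldsymbol W_i-\boldsymbol\mu_i$ and $\hat{\boldsymbol\epsilon}_i=\boldsymbol W_i-\hat{\boldsymbol\mu}_i$. The PACE residual with $p$ components is $\hat A_{i,p}\hat{\boldsymbol\epsilon}_i$, where
$$\hat A_{i,p}=\Big(I+\tilde\sigma^{-2}\sum_{k\le p}\hat\omega_k\hat{\boldsymbol\psi}_{ik}\hat{\boldsymbol\psi}_{ik}^{\rm T}\Big)^{-1}.$$
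For $p\le p_0$, define $A_{i,p}$ in the same way from the true parameters, and let $A_i=A_{i,p_0}$.

Put $\hat\sigma^2_{[p]}=N^{-1}\sum_i|\hat A_{i,p}\hat{\boldsymbol\epsilon}_i|^2$. For a penalty $P_n\ge0$, which may be random, let $\hat p$ minimize
$$IC(p)=N\log\hat\sigma^2_{[p]}+pP_n \tag{1}$$
over $0\le p\le p_{\max}$, where $p_{\max}>p_0$ is fixed. The conditional AIC of LWC has $P_n=2n$. The pseudo-AIC of Yao et al., computed from the same estimators, is equivalent to
$$N\hat\sigma^2_{[p]}/\tilde\sigma^2+pP_n \tag{2}$$
with $P_n=2$. The gain from the $p$th component is
$$G_p=N\log\big(\hat\sigma^2_{[p-1]}/\hat\sigma^2_{[p]}\big).$$

## 3 Main results

### 3.1 The null eigenvalues and their eigenfunctions

The distribution of the data enters through
$$v(s,t)=\frac{\mathrm{var}\{X(s)X(t)\}+\sigma^2\{C(s,s)+C(t,t)\}+\sigma^4}{f(s)f(t)},\qquad \mathcal Vg(s)=\int_0^1v(s,t)g(t)\,dt.$$
The numerator is the variance of a raw product at times $(s,t)$.

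The kernel enters through its convolution powers,
$$\kappa_k=K^{*2k}(0),\qquad F(u)=\sum_{k\ge0}\kappa_{k+1}u^k ,$$
and through a boundary constant $\beta=\|S_0\|^2\ge1$. Here $S_0$ is the local linear smoother with unit bandwidth on $L^2(0,\infty)$:
$$S_0g(s)=\int_0^\infty K(x-s)\frac{\nu_2(s)-\nu_1(s)(x-s)}{\nu_0(s)\nu_2(s)-\nu_1^2(s)}\,g(x)\,dx,\qquad \nu_j(s)=\int_0^\infty(x-s)^jK(x-s)\,dx .$$

Let $\mathcal U$ be the set of continuous functions $u:[0,1]\to(0,1)$. Let $\mathcal U_+$ be the subset on which $\beta\max\{u(0),u(1)\}<1$. Define $0<\Lambda\le\Lambda_+<\infty$ by
$$\Lambda^2=\inf_{u\in\mathcal U}\max_s\frac{\mathcal VF(u)(s)}{u(s)},\qquad \Lambda_+^2=\inf_{u\in\mathcal U_+}\max_s\frac{\mathcal VF(u)(s)}{u(s)}. \tag{3}$$

**Proposition 1.** *Assume (C.1)–(C.3). The equation $\Lambda^2u=\mathcal VF(u)$ has a smallest nonnegative solution $u_*$. It is continuous and positive, and $u_*<1$ on $(0,1)$. Suppose that*
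$$\beta\max\{u_*(0),u_*(1)\}<1. \tag{B}$$
*Then $\Lambda_+=\Lambda$, and $\Lambda^2e=\mathcal V\{F'(u_*)e\}$ has a positive solution $e_*$, unique up to scale.*

Condition (B) prevents the boundary correction from producing eigenvalues beyond the bulk of the noise spectrum. Because $u_*\le1$, it holds, for example, if some $s_0$ satisfies $\beta\max\{v(0,t),v(1,t)\}<v(s_0,t)$ for all $t$. Under (B), let $\rho$ be the probability density proportional to $e_*\{F(u_*)+u_*F'(u_*)\}$.

**Theorem 1.** *Assume (C.1)–(C.4), put $a_n=(nMh)^{-1/2}$, and fix $p>p_0$.*

*(a) $\hat\omega_{p_0+1}/a_n\to\Lambda_+$ in probability, and $\hat\omega_p/a_n\ge\Lambda-o_p(1)$.*

*(b) Under (B), for every $g\in L^2[0,1]$ and every continuous $b$,*
$$\hat\omega_p/a_n\to\Lambda,\qquad \langle g,\hat\psi_p\rangle\to0,\qquad \int b\,\hat\psi_p^2\to\int b\rho\qquad\text{in probability.}$$

The constants $\Lambda$, $\Lambda_+$ and the density $\rho$ do not depend on $m$. For dense data, $a_n$ is much smaller than $n^{-1/2}$.

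### 3.2 The gain from a spurious component

For $p\le p_0$ and fixed $m$, define
$$s_p^2=m^{-1}\mathrm E|A_{1,p}\boldsymbol\epsilon_1|^2,\qquad q(t)=\mathrm E\{(A_1^2)_{11}\mid t_{11}=t\},\qquad \chi=\{m/(m-1)\}^{1/2}.$$
If $m\to\infty$, put $q\equiv1$, $\chi=1$ and
$$s_p^2=\sigma^2+\sum_{k=p+1}^{p_0}\omega_k\min_{c}\int\Big(\psi_k-\sum_{j\le p}c_j\psi_j\Big)^2f .$$

**Theorem 2.** *Assume (C.1)–(C.5), put $r_n=(n/h)^{1/2}$, and fix $p>p_0$.*

*(a) There are constants $0<c_-\le c_+<\infty$, not depending on $p$, such that*
$$c_--o_p(1)\le G_p/r_n\le c_++o_p(1).$$

*(b) Under (B), $G_p/r_n$ converges in probability to*
$$c_*=\frac{2\chi\Lambda}{s_{p_0}^2}\int_0^1\rho(t)q(t)f(t)\,dt. \tag{4}$$

*(c) If $f\equiv1$ and $m\to\infty$, then, with or without (B),*
$$G_p/r_n=2\hat\omega_p/(a_n\sigma^2)+o_p(1).$$

### 3.3 Consistent information criteria

**Theorem 3.** *Assume (C.1)–(C.5) and let $\epsilon>0$.*

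*(a) If $\mathrm{pr}(P_n/r_n\le c_--\epsilon)\to1$, then $\mathrm{pr}(\hat p=p_{\max})\to1$.*

*(b) If $\mathrm{pr}(P_n/r_n\ge c_++\epsilon)\to1$, then $\mathrm{pr}(\hat p>p_0)\to0$. If also $P_n=o_p(N)$, then $\mathrm{pr}(\hat p=p_0)\to1$.*

*(c) Under (B), one may take $c_-=c_+=c_*$.*

*(d) If $f\equiv1$ and $m\to\infty$, one may take $c_+=2\Lambda_+/\sigma^2$. This value is sharp: if $\mathrm{pr}(P_n/r_n\le c_+-\epsilon)\to1$, then $\mathrm{pr}(\hat p>p_0)\to1$.*

*The same statements hold for criterion (2), with the constants multiplied by $s_{p_0}^2/\sigma^2$.*

Under (C.1)–(C.5), this lowers the sufficient penalty in Theorem 2 of LWC from a diverging multiple of $n$ to a constant multiple of $(n/h)^{1/2}$. It also removes their requirement that $m\to\infty$, and shows that no smaller order will do.

**Corollary 1.** *Assume (C.1)–(C.5).*

*(a) With $P_n=2$, $P_n=\log N$ or $P_n=h^{-1}\log N$, both (1) and (2) select $p_{\max}$ with probability tending to one.*

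*(b) The conditional AIC overfits with probability tending to zero, and it is consistent if $m\to\infty$. For fixed $m$, it is consistent if*
$$m\log(s_p^2/s_{p_0}^2)>2(p_0-p)\quad\text{for all }p<p_0. \tag{5}$$
*It underfits with probability tending to one if the reverse strict inequality holds for some $p<p_0$.*

*(c) The penalty $P_n=r_n\log n$ is consistent, both for fixed $m$ and for $m\to\infty$. Under (B), so is the data-driven penalty $P_n=2G_{p_{\max}}$ in (1).*

The last choice is an instance of the slope heuristic of Birgé and Massart (2007).

Theorem 1 also applies to the adaptive marginal BIC of LWC, whose penalty they justified heuristically. Let $\hat R_{[p]}$ consist of the first $p$ terms in the eigenexpansion of $\hat R$. Let $\hat\sigma_w^2(t)$ estimate $R(t,t)+\sigma^2$, with a consistent integral.

**Corollary 2.** *Under (C.1)–(C.5), the minimizer over $0\le p\le p_{\max}$ of*
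$$\log\Big(\int\hat\sigma_w^2-\sum_{k\le p}\hat\omega_k\Big)+p\log(N)\,\|\hat R-\hat R_{[p]}\|_{\rm HS}/\tilde\sigma^2$$
*equals $p_0$ with probability tending to one.*

## 4 An example

Consider a random intercept model with a uniform design, so that $\mu=0$, $p_0=1$ and $\psi_1=f=1$. Then $v$ is the constant $v_0=\mathrm{var}(\xi_{11}^2)+2\sigma^2\omega_1+\sigma^4$, and (3) reduces to
$$\Lambda^2=v_0\min_{0<u<1}\frac{F(u)}u,\qquad \Lambda_+^2=v_0\inf_{0<u<1/\beta}\frac{F(u)}u .$$
For $m\to\infty$, the critical penalty is $2\Lambda_+\sigma^{-2}(n/h)^{1/2}$.

For fixed $m$, put $\lambda=\omega_1/\sigma^2$. Then $s_0^2=\sigma^2(1+\lambda)$ and $s_1^2=\sigma^2\{1-\lambda/(1+m\lambda)\}$. With $m=2$, condition (5) becomes
$$\lambda>(\mathrm e-1)/2\approx0.859 .$$
Above this signal-to-noise ratio, the conditional AIC is consistent with only two observations per curve. Below it, the criterion misses the intercept with probability tending to one. The penalty $r_n\log n$ is consistent for every $\lambda>0$.

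## 5 Summary

Under (C.1)–(C.5), a spurious component is worth neither $1$, nor $1/h$, nor $n$ parameters, but of order $(n/h)^{1/2}$. Asymptotically, the penalty $2n$ is therefore larger than necessary. This is consistent with its success for sparse data with strong components, and it causes inconsistency for sparse data with weak ones.

We have assumed equal numbers of observations per curve, a common bandwidth and a fixed search range, and (C.4) forces $m=o(n^{2/3})$. When (B) fails, we obtain the exact order of the critical penalty, but we obtain its constant only for uniform designs with $m\to\infty$.

The results are asymptotic, and we report no simulations. The expansion behind Theorem 2 treats $m\hat\omega_p/\sigma^2$, which is of order $\Lambda_+/\{\sigma^2(nh)^{1/2}\}$, as small. This need not be so for moderate $n$ and low noise, where the conditional AIC may still overfit.

## References

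Bai, J. and Ng, S. (2002). Determining the number of factors in approximate factor models. *Econometrica*, 70, 191–221.

Bai, Z., Choi, K. P. and Fujikoshi, Y. (2018). Consistency of AIC and BIC in estimating the number of significant components in high-dimensional principal component analysis. *Annals of Statistics*, 46, 1050–1076.

Bandeira, A. S., Boedihardjo, M. T. and van Handel, R. (2023). Matrix concentration inequalities and free probability. *Inventiones Mathematicae*, 234, 419–487.

Bandeira, A. S., Cipolloni, G., Schröder, D. and van Handel, R. (2024). Matrix concentration inequalities and free probability II. Two-sided bounds and applications. arXiv:2406.11453.

Birgé, L. and Massart, P. (2007). Minimal penalties for Gaussian model selection. *Probability Theory and Related Fields*, 138, 33–73.

Brailovskaya, T. and van Handel, R. (2024). Universality and sharp matrix concentration inequalities. *Geometric and Functional Analysis*, 34; arXiv:2201.05142.

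Cai, L., Li, W. and Hu, Q. (2026). Inference theory for functional covariance structure across sampling regimes. arXiv:2611.41049.

Hall, P., Müller, H.-G. and Wang, J.-L. (2006). Properties of principal component methods for functional and longitudinal data analysis. *Annals of Statistics*, 34, 1493–1517.

Lehner, F. (1999). Computing norms of free operators with matrix coefficients. *American Journal of Mathematics*, 121, 453–486.

Li, Y. and Hsing, T. (2010). Uniform convergence rates for nonparametric regression and principal component analysis in functional/longitudinal data. *Annals of Statistics*, 38, 3321–3351.

Li, Y., Wang, N. and Carroll, R. J. (2013). Selecting the number of principal components in functional data. *Journal of the American Statistical Association*, 108, 1284–1294.

Onatski, A. (2010). Determining the number of factors from empirical distribution of eigenvalues. *Review of Economics and Statistics*, 92, 1004–1016.

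Yan, S. and Yao, F. (2026). Functional principal component analysis: minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228.

Yao, F., Müller, H.-G. and Wang, J.-L. (2005). Functional data analysis for sparse longitudinal data. *Journal of the American Statistical Association*, 100, 577–590.

Zhang, C., Sang, P. and Qin, Y. (2025). Order determination for functional data. arXiv:2503.03000.

Zhou, H., Wei, D. and Yao, F. (2025). Theory of functional principal component analysis for discretely observed data. *Annals of Statistics*; arXiv:2209.08768.

# Supplementary Material

We identify kernels with integral operators and bounded functions with multiplication operators, and put $(g\otimes g')(s,t)=g(s)g'(t)$. The symbol $\|\cdot\|$ denotes the $L^2$ norm of a function or the operator norm, and $\lambda_k(\cdot)$ denotes the $k$th largest eigenvalue. For operators, $o(1)$ refers to the operator norm.

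Put
$$\delta_1=(nmh)^{-1/2},\quad\delta_2=a_nh^{-1/2},\quad\delta=\delta_1+\delta_2,\quad \varepsilon_n=n^{-1/2}+h^2+\delta,\quad\vartheta_n=(nh^3)^{-1/2}.$$
By (C.4), $h$ and $\vartheta_n$ are bounded by negative powers of $n$, and
$$h^3+\delta^2+h\delta_2=o(a_n),\qquad a_n\lesssim\delta_1,\qquad m(\varepsilon_n^2+a_n)/h=O(\vartheta_n). \tag{S.1}$$

## S.1 Expansion of the covariance estimator

Write $G=\mathcal O(d_n)$ if, for every $\alpha\ge1$, the $L^\alpha(\mathrm{pr})$ norms of $G(s,t)$ and $h\partial_sG(s,t)$ are $O(d_n)$, uniformly in almost all $(s,t)$. Expectations may be restricted to one event of probability tending to one. These orders multiply, by Hölder's inequality. By Fubini's theorem and the Sobolev inequality on intervals of length $h$, $G=\mathcal O(d_n)$ implies, for every $\epsilon>0$,
$$\|G\|_{\rm HS}+h\|\partial_sG\|_{\rm HS}=O_p(d_n),\qquad \sup_s\|G(s,\cdot)\|=O_p(n^\epsilon d_n). \tag{S.2}$$

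Let $K_h=K(\cdot/h)/h$ and $m_0(s)=\int_0^1K_h(x-s)f(x)\,dx$. Let $\bar z(s)$ and $\varsigma^2(s)$ be the mean and variance of $(x-s)/h$ under the density $K_h(x-s)f(x)/m_0(s)$. Define
$$\tilde\ell_x(s)=-\frac{K_h(x-s)}{m_0(s)}\,\frac{\bar z(s)\{(x-s)/h-\bar z(s)\}}{\varsigma^2(s)},\qquad \ell_x(s)=\frac{K_h(x-s)}{m_0(s)}+\tilde\ell_x(s).$$
Put $S_x=f(x)\ell_x$ and $Sg=\int g(x)S_x\,dx$, and define $\tilde S$ in the same way from $\tilde\ell$. Thus $S$ is the population local linear smoother. It reproduces linear functions, so $Sg-g=\mathcal O(h^2)$ for $g\in C^2$. Also $\tilde S1=0$.

Set $\psi_0=\mu$ and $\xi_{i0}=\omega_0=1$, and define
$$\eta_{ij}=W_{ij}\ell_{t_{ij}}-SX_i,\qquad\theta_{ijl}=\psi_l(t_{ij})\ell_{t_{ij}}-S\psi_l,$$
$$y_{ijk}=\eta_{ij}\otimes\eta_{ik}-\sum_{l=0}^{p_0}\omega_l\,\theta_{ijl}\otimes\theta_{ikl},\qquad Z=\Big(\frac h{nM}\Big)^{1/2}\sum_i\sum_{j\ne k}y_{ijk}.$$
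Let $\bar X=n^{-1}\sum_iX_i$, $C_n=n^{-1}\sum_iX_i\otimes X_i$ and $R_n=C_n-\bar X\otimes\bar X$.

**Lemma S.1.** *We have $Z=\mathcal O(h^{-1/2})$, $\hat\mu-\mu=\mathcal O(\varepsilon_n)$ and*
$$\hat R=SR_nS^*+\sum_{k=1}^{p_0}(S\psi_k\otimes\zeta_k+\zeta_k\otimes S\psi_k)+a_n(Z+\mathcal R). \tag{S.3}$$
*Here $\zeta_k=\mathcal O(\delta_1)$, $\|\mathcal R\|_{\rm HS}=o_p(1)$, and $Z+\mathcal R$ satisfies (S.2) with $d_n=h^{-1/2}$.*

**Proof.** *Step 1: kernel sums.* Call a deterministic function $w_x(s)$ a weight if
$$|w_x(s)|+h|\partial_sw_x(s)|\lesssim h^{-1}1(|x-s|\le h).$$
Multiply $w_{t_{ij}}$ by $W_{ij}$ or by a bounded function of $t_{ij}$, and center the product given $X_i$. For any two such arrays $\eta'$ and $\eta''$,
$$\frac1N\sum_{i,j}\xi_{il}\eta'_{ij}(s)=\mathcal O(\delta_1),\qquad\frac1{nM}\sum_i\sum_{j\ne k}\eta'_{ij}(s)\eta''_{ik}(t)=\mathcal O(\delta_2). \tag{S.4}$$
Indeed, by orthogonality the within-subject averages have $L^2$ norms $O\{(mh)^{-1/2}\}$ and $O\{(mh)^{-1}\}$. By the Marcinkiewicz–Zygmund inequality, their $L^\alpha$ norms are $O(m^{-1/2}h^{-1})$ and $O(m^{-1}h^{-2})$. The latter bounds exceed the former by at most $h^{-1}\le n^{1/3}$, so Rosenthal's inequality across subjects gives (S.4) for $\alpha\ge6$. The derivatives are sums of the same form. In particular, $Z=\mathcal O(h^{-1/2})$.

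*Step 2: linearization.* Put $z=\{1,(x-s)/h,(y-t)/h\}^{\rm T}$. Let $\mathbb A_n[G]$ be the average of $K_h(x-s)K_h(y-t)zG$ over the $nM$ observed pairs $(x,y)=(t_{ij},t_{ik})$. Let $\mathbb A[G]$ be the corresponding integral against $f(x)f(y)$. Put $\hat H=\mathbb A_n[z^{\rm T}]$, $H=\mathbb A[z^{\rm T}]$ and $\gamma=H^{-1}\mathbb A[C_n]$. The normal equations give
$$\hat C-\gamma_1=(1,0,0)\hat H^{-1}\{\mathbb A_n[W_{ij}W_{ik}-C_n]+(\mathbb A_n-\mathbb A)[C_n-z^{\rm T}\gamma]\}.$$

By (S.4), both $\hat H-H$ and the first term in braces are $\mathcal O(\delta)$. The matrix $H$ is uniformly positive definite, and $\hat H$ has Lipschitz constant $O(h^{-3})$. A union bound over a polynomial grid therefore shows that $\hat H^{-1}$ is uniformly bounded with probability tending to one.

Expand each factor $\psi_l$ of $C_n$ by Taylor's theorem. This writes $K_h(x-s)K_h(y-t)(C_n-z^{\rm T}\gamma)$ as a finite sum of products of two weights, with $\mathcal O(h^2)$ coefficients. So the second term in braces is $\mathcal O(h^2\delta)$. Hence
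$$\hat C=\gamma_1+(1,0,0)H^{-1}\mathbb A_n[W_{ij}W_{ik}-C_n]+\mathcal O(h^4+\delta^2).$$

*Step 3: factorization.* The two centered regressors are orthogonal under the product design. Therefore
$$(1,0,0)H^{-1}z\,K_h(x-s)K_h(y-t)=\ell_x(s)\ell_y(t)-\tilde\ell_x(s)\tilde\ell_y(t).$$
Let $\Gamma[\ell]$ be the average of $\{W_{ij}W_{ik}-C_n(t_{ij},t_{ik})\}\ell_{t_{ij}}\otimes\ell_{t_{ik}}$ over all pairs. Then
$$\hat C=SC_nS^*+\Gamma[\ell]-\{\tilde SC_n\tilde S^*+\Gamma[\tilde\ell]\}+\mathcal O(h^4+\delta^2).$$

Write $c_{ll'}=n^{-1}\sum_i\xi_{il}\xi_{il'}$ and $\zeta_l^\circ=N^{-1}\sum_{i,j}(\xi_{il}\eta_{ij}-\sum_{l'}c_{ll'}\theta_{ijl'})$, so that $\zeta_l^\circ=\mathcal O(\delta_1)$. Expanding the products gives
$$\Gamma[\ell]=\sum_{l=0}^{p_0}(S\psi_l\otimes\zeta_l^\circ+\zeta_l^\circ\otimes S\psi_l)+a_nZ+\mathcal O(n^{-1/2}\delta_2).$$
The last term comes from replacing $c_{ll'}$ by its mean in the quadratic part, and $n^{-1/2}\delta_2=o(a_n)$.

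The same expansion applies to $\Gamma[\tilde\ell]$. Put $\iota(s)=h+1\{\min(s,1-s)\le h\}$, so that $\|\iota\|^2=O(h)$. Since $\bar z=O(\iota)$ and $\tilde S1=0$, we have $\tilde S\psi_l=O(h\iota)$. Thus $\tilde SC_n\tilde S^*+\Gamma[\tilde\ell]$ has pointwise $L^2(\mathrm{pr})$ norm of order $\iota(s)\iota(t)(h^2+h\delta_1+\delta_2)$. By (S.1), its Hilbert–Schmidt norm is $o_p(a_n)$. It is also $\iota(t)\,\mathcal O(h^2+h\delta_1+\delta_2)$, so it satisfies (S.2) with $d_n=a_nh^{-1/2}$.

*Step 4: the mean.* The one-dimensional version of Step 2 gives $\hat\mu=S\bar X+\zeta_0^\circ+\mathcal O(h^4+\delta_1^2)$. Subtracting $\hat\mu\otimes\hat\mu$ from $\hat C$ cancels the terms with $l=0$. This yields (S.3) with $\zeta_k=\zeta_k^\circ-c_{0k}\zeta_0^\circ$. ∎

## S.2 Proof of Proposition 1

We have $\kappa_k=\|K^{*k}\|^2\le\kappa_1$. The inequalities of Chebyshev and Cauchy–Schwarz give $\kappa_k\gtrsim k^{-1/2}$. So $F$ is finite on $[0,1)$, infinite on $[1,\infty)$, and $F(u)\gtrsim(1-u)^{-1/2}$ for $u<1$.

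Define a power series $u_w=\sum_{k\ge1}u_kw^k$ by $u_w=w\mathcal VF(u_w)$. That is,
$$u_{k+1}=\mathcal V\,[w^k]F(u_w), \tag{S.5}$$
where $[w^k]$ extracts a coefficient. The $u_k$ are positive and continuous. By monotone convergence, the equation for $u_w$ holds in $[0,\infty]$ for each $w>0$. Induction on partial sums shows that $u_w\le u$ whenever $u\ge0$ and $w\mathcal VF(u)\le u$.

Let $w_*=\sup\{w:\int F(u_w)<\infty\}$. The comparison just made gives $w_*\ge\Lambda^{-2}$. For $w<w_*$, the function $u_w$ is continuous and at most 1. Since it is strictly increasing in $w$, it belongs to $\mathcal U$, and then (3) gives $w\le\Lambda^{-2}$. Thus $w_*=\Lambda^{-2}$.

For $w<w_*$ we have $1\ge u_w\ge w(\min v)\int F(u_w)$. Hence
$$\int F(u_{w_*})<\infty, \tag{S.6}$$
and $u_*=u_{w_*}\le1$ is the smallest solution. It is twice continuously differentiable because $v$ is. If $u_*(t_0)=1$ at an interior point, then $1-u_*(t)\lesssim(t-t_0)^2$, which contradicts (S.6).

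Under (B), $u_*\in\mathcal U_+$, and so $\Lambda_+=\Lambda$. The operator $Jg=\Lambda^{-2}\mathcal V\{F'(u_*)g\}$ has a positive continuous kernel. By the Perron–Jentzsch theorem, it has a simple leading eigenvalue $r$ with a positive eigenfunction $e_*$. Now
$$\Lambda^{-2}\mathcal VF(u_*+\tau e_*)-(u_*+\tau e_*)=\tau(r-1)e_*+O(\tau^2).$$
If $r\ne1$, a small $\tau$ of the appropriate sign makes this strictly negative, contradicting (3). Hence $r=1$. ∎

## S.3 The spectrum of the noise

### S.3.1 Results from random matrix theory

Let $Y=Y_0+\sum_{i=1}^nY_i$ be a symmetric random matrix of dimension at most $n$. Here $Y_0$ is deterministic, and the other $Y_i$ are independent and centered. Its covariance map is $\mathcal C(T)=\mathrm E\{(Y-Y_0)T(Y-Y_0)\}$.

Write the Gaussian matrix with the same mean and covariance as $Y_0+\sum_jg_jB_j$, with independent standard normal $g_j$. The free model $Y_{\rm free}$ replaces the $g_j$ by a free semicircular family. We use three known facts.

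**(F1)** Suppose that $\|\mathcal C(I)\|=O(1)$, and that both $\sup_{\|T\|_{\rm HS}=1}\mathrm{var}\{\mathrm{tr}(TY)\}$ and $\mathrm E\max_{i\ge1}\|Y_i\|^2$ are $O(n^{-c})$ for some $c>0$. Then the Hausdorff distance between the spectra of $Y$ and $Y_{\rm free}$ tends to zero in probability. This combines the unbounded case of the spectrum universality theorem of Brailovskaya and van Handel (2024, Section 2.2.1) with Theorem 2.2 of Bandeira et al. (2024).

**(F2)** $\lambda_{\max}(Y_{\rm free})=\inf_{T>0}\lambda_{\max}\{Y_0+T^{-1}+\mathcal C(T)\}$. This is due to Lehner (1999); see Bandeira et al. (2024, equation (1.6)).

**(F3)** If $Y_0=0$, the spectrum of $Y_{\rm free}$ is symmetric and $\|Y_{\rm free}\|\le2\|\mathcal C(I)\|^{1/2}$. Let $\mathrm E_{\rm free}$ be the partial trace over the semicircular variables. The odd moments under $\mathrm E_{\rm free}$ vanish. By the noncrossing Wick formula, $M_k=\mathrm E_{\rm free}Y_{\rm free}^{2k}$ satisfies
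$$M_0=I,\qquad M_{k+1}=\sum_{j=0}^k\mathcal C(M_j)M_{k-j}.$$

### S.3.2 Technical lemmas

The kernel of $S$ is $O(h^{-1})$ and is supported on $|x-s|\le h$. Hence $\|S\|=O(1)$, $\|S\|_{\rm HS}=O(h^{-1/2})$, and $\|Sb-bS\|\to0$ for continuous $b$. Up to an operator of norm $O(h)$, $S$ is convolution with $K_h$ in the interior and a rescaled copy of $S_0$ near each endpoint. In particular, $S$ and $S^*$ converge strongly to $I$.

Define $d_T(x)=h\langle S_x,TS_x\rangle$, so that $|d_T|\lesssim\|T\|$. Write $T\simeq T'$ if $T-T'$ converges in norm to a compact operator. We use the following consequences.

**(K1)** For continuous $b_0,\dots,b_j$ and $T\simeq b_0\prod_{l=1}^j(Sb_lS^*)$, we have $d_T(x)\to\kappa_{j+1}\prod_{l=0}^jb_l(x)$ on $(0,1)$. This follows by rescaling around $x$; the compact part does not contribute because $h^{1/2}S_x\to0$ weakly. By dominated convergence, $\mathcal Vd_T$ then converges uniformly.

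**(K2)** The relation $\simeq$ is preserved under sums and products of such operators, since they and their adjoints converge strongly.

**(K3)** For $u\in\mathcal U_+$, $\limsup\|SuS^*\|\le\max\{\max u,\beta u(0),\beta u(1)\}<1$. To see this, take a continuous partition $\sum_j\pi_j^2=1$ that separates small neighborhoods of the endpoints from the interior. Then use $SuS^*=\sum_j\pi_jSuS^*\pi_j+o(1)$.

Let $Q$ project onto the orthogonal complement of $S\psi_0,\dots,S\psi_{p_0}$, so that $Q\simeq I$. Let $\Pi$ project onto the step functions on $n$ equal intervals.

**Lemma S.2.** *The matrices $\Pi Z\Pi$ and $Q\Pi Z\Pi Q$ satisfy the conditions of (F1). Moreover, $\|Z-\Pi Z\Pi\|=o_p(1)$ and $\|Z\|=O_p(1)$. Uniformly over symmetric $T$ in a bounded set,*
$$\mathrm E(\Pi Z\Pi\,T\,\Pi Z\Pi)\le S(\mathcal Vd_T)S^*+o(1)\qquad\text{if }T\ge0, \tag{S.7}$$
$$\mathrm E(Q\Pi Z\Pi Q\,T\,Q\Pi Z\Pi Q)=QS(\mathcal Vd_{QTQ})S^*Q+o(1). \tag{S.8}$$

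**Proof.** By Poincaré's inequality and Lemma S.1, $\mathrm E\|Z-\Pi Z\Pi\|_{\rm HS}^2=O(n^{-2}h^{-3})$ and $\mathrm E\|Z\|^2_{\rm HS}=O(h^{-1})$. Removing $\Pi$ therefore changes the covariance maps by $O\{(nh^2)^{-1}\}\|T\|$.

Put $y=y_{112}$ and
$$y^\circ=\{W_{11}W_{12}-C(t_{11},t_{12})\}\,\ell_{t_{11}}\otimes\ell_{t_{12}}.$$
Given $X_1$, $y$ is the completely degenerate Hoeffding component of $y^\circ$. In particular, it is an orthogonal projection of $y^\circ$ in $L^2(\mathrm{pr})$. Also $QyQ=Qy^\circ Q$. Distinct unordered pairs are uncorrelated, so
$$\mathrm E(ZTZ)=\tfrac h2\mathrm E\{(y+y^*)T(y+y^*)\}.$$
The right side does not involve $m$. For $T\ge0$, it can only increase when $y$ is replaced by $y^\circ$. After this replacement it equals
$$S(\mathcal Vd_T)S^*+h\iint v(x,x')\langle S_{x'},TS_x\rangle\,S_x\otimes S_{x'}\,dx\,dx'.$$
The second term has norm $O(h\|S^*TS\|_{\rm HS})=O(h^{1/2}\|T\|)$. This proves (S.7) and (S.8). In the same way,
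$$\mathrm{var}\{\mathrm{tr}(TZ)\}\lesssim h\|S^*TS\|_{\rm HS}^2\lesssim h\|T\|_{\rm HS}^2 .$$

Finally, $\|\sum_{j\ne k}\eta_{ij}\otimes\eta_{ik}\|\le\|\sum_j\eta_{ij}\|^2+\sum_j\|\eta_{ij}\|^2$. By the Marcinkiewicz–Zygmund inequality in Hilbert space, this is $O(m/h)$ in every $L^\alpha$, and the same holds for the $\theta_{ijl}$. The contribution $Z_i$ of subject $i$ thus has norm $O\{(nh)^{-1/2}\}$ in every $L^\alpha$. Hence $\mathrm E\max_i\|Z_i\|^2=O\{n^{2/\alpha}/(nh)\}$ for every $\alpha\ge2$, which verifies the conditions of (F1). The bound on $\|Z\|$ follows from (F1) and (F3). ∎

**Lemma S.3.** *Let $\pi$ be positive and continuous, let $u\in\mathcal U_+$, and suppose that $\mathcal V\{F(u)/\pi\}\le\pi u$. For each $g\in L^2$ there is a $\tau>0$ such that, in the operator order,*
$$Z\le\pi-\tau g\otimes g+o_p(1).$$

**Proof.** Put $Y_0=-\pi+\tau g\otimes g$ and $T=(-Y_0-S\pi uS^*)^{-1}$. With $g'=\pi^{-1/2}g$,
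$$T^{-1}=\pi^{1/2}\{I-SuS^*-\tau g'\otimes g'+o(1)\}\pi^{1/2}.$$
By (K3), for small $\tau$ the operator $T$ is positive and its Neumann series converges geometrically, uniformly for large $n$. Applying (K1) and (K2) termwise gives $\mathcal Vd_T\to\mathcal V\{F(u)/\pi\}$ uniformly. Therefore
$$Y_0+T^{-1}+S(\mathcal Vd_T)S^*=S(\mathcal Vd_T-\pi u)S^*\le o(1).$$

Apply (F2) to $\Pi(Y_0+Z)\Pi$ on the range of $\Pi$, with test matrix $\Pi T\Pi$. Using $(\Pi T\Pi)^{-1}\le\Pi T^{-1}\Pi$, (S.7) and (F1), we obtain $\Pi(Y_0+Z)\Pi\le o_p(1)$. The result follows because
$$Y_0+Z=\Pi(Y_0+Z)\Pi-(I-\Pi)\pi(I-\Pi)+o_p(1).\qquad∎$$

**Lemma S.4.** *We have $\lambda_1(QZQ)\ge\Lambda_+-o_p(1)$, and $\lambda_k(QZQ)\ge\Lambda-o_p(1)$ for each fixed $k$.*

**Proof.** Take $Y=Q\Pi Z\Pi Q$, and extend it and $Y_{\rm free}$ by zero outside the range of $Q\Pi$. We claim that
$$M_k\simeq[w^k]\sum_{j\ge0}(Su_wS^*)^j,\qquad d_{M_k}\to[w^k]F(u_w),\qquad \mathcal C(M_k)\simeq Su_{k+1}S^*. \tag{S.9}$$
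We argue by induction on $k$. The first relation follows from (F3), (K2) and the third relation at lower indices. The second then follows from (K1), and the third from (S.8) and (S.5).

Define finite measures $\nu_n$ by
$$\int g\,d\nu_n=h\int_0^1\langle S_x,\mathrm E_{\rm free}\,g(Y_{\rm free})\,S_x\rangle\,dx .$$
They are symmetric and are supported on the spectra of the $Y_{\rm free}$, which lie in a common compact set. By (S.9), they converge weakly to a measure $\nu$ satisfying
$$\sum_{k\ge0}w^k\int z^{2k}\,\nu(dz)=\int F(u_w).$$

By Section S.2, this series has radius of convergence $\Lambda^{-2}$. By (S.6), it converges at $w=\Lambda^{-2}$. So $\Lambda$ is the largest point in the support of $\nu$, and it is not an atom. Every left neighborhood of $\Lambda$ therefore contains infinitely many support points. Each is a limit of spectral points of $Y_{\rm free}$. Applying (F1) to $k$ distinct such points proves the second assertion.

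Now put $z_0=\liminf\|Y_{\rm free}\|$, so that $z_0\ge\Lambda$. Let $g\in L^2(0,\infty)$ have unit norm and compact support, and put $g_n=h^{-1/2}g(\cdot/h)$. Since $g_n\to0$ weakly, (S.9) and Jensen's inequality give
$$z_0^{2k}\ge\lim_n\langle g_n,M_kg_n\rangle=[w^k]\sum_ju_w(0)^j\langle g,(S_0S_0^*)^jg\rangle\ge[w^k]\sum_j\{u_w(0)\|S_0^*g\|^2\}^j .$$
For $w<z_0^{-2}$, the last series converges for every such $g$. Hence $\beta u_w(0)\le1$, and the inequality is strict by strict monotonicity in $w$. The same holds at the other endpoint. Thus $u_w\in\mathcal U_+$, and (3) gives $\Lambda_+^2\le1/w$.

It follows that $z_0\ge\Lambda_+$. The symmetry of the free spectrum and (F1) now give the first assertion. ∎

## S.4 Proof of Theorem 1

Let $\mathcal H$ be the span of $S\psi_1,\dots,S\psi_{p_0}$. The operator $SR_nS^*$ vanishes on $\mathcal H^\perp$, and its eigenvalues on $\mathcal H$ converge in probability to the $\omega_k$. By (S.3) and Lemma S.2,
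$$\|\hat R-SR_nS^*\|=O_p(\delta_1). \tag{S.10}$$

*Part (a).* On $\mathcal H^\perp$, the quadratic form of $\hat R$ is that of $a_n(Z+\mathcal R)$. Lemma S.3, with $\pi$ any constant larger than $\Lambda_+$, and the min–max principle give $\hat\omega_{p_0+1}/a_n\le\Lambda_++o_p(1)$.

For the lower bound, let $g\in\mathcal H$, and let $g'$ lie in the span of the first $k$ eigenfunctions of $QZQ$. Then $g'\perp\mathcal H$. For some $c>0$, with probability tending to one,
$$\langle g+g',\hat R(g+g')\rangle\ge c\|g\|^2-O_p(\delta_1)\|g\|\|g'\|+a_n\{\lambda_k(QZQ)-o_p(1)\}\|g'\|^2 .$$
Since $\delta_1^2=o(a_n)$, the cross term can be absorbed into the other two. The min–max principle gives $\hat\omega_{p_0+k}/a_n\ge\lambda_k(QZQ)-o_p(1)$, and Lemma S.4 completes part (a).

*Part (b).* The eigenvalue limit follows from (a) and $\Lambda_+=\Lambda$. Put $\phi=\hat\psi_p$. By (S.10) and $\hat\omega_p=O_p(a_n)$, we have $\|SR_nS^*\phi\|=O_p(\delta_1)$. Hence, with or without (B),
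$$\langle S\psi_k,\phi\rangle=O_p(\delta_1),\qquad k=1,\dots,p_0. \tag{S.11}$$
Substituting into (S.3) gives $\langle\phi,Z\phi\rangle=\hat\omega_p/a_n+o_p(1)=\Lambda+o_p(1)$. Lemma S.3 with $\pi=\Lambda$ and $u=u_*$ then gives $\langle g,\phi\rangle=o_p(1)$.

Next let $b$ be continuous with $\int b\rho>0$. Put $\pi=\Lambda(1+\tau b)$ and $u=u_*+\tau\dot u$, with $\dot u$ continuous. Then
$$\pi u-\mathcal V\{F(u)/\pi\}=\tau\Lambda\big[bu_*+\Lambda^{-2}\mathcal V\{bF(u_*)\}-(J-I)\dot u\big]+O(\tau^2).$$
By the Fredholm alternative, the range of $J-I$ consists of the continuous functions orthogonal to $F'(u_*)e_*$. Moreover,
$$\int F'(u_*)e_*\big[bu_*+\Lambda^{-2}\mathcal V\{bF(u_*)\}\big]=\int b\,e_*\{u_*F'(u_*)+F(u_*)\}>0 .$$
We can therefore choose $\dot u$ so that the bracket in the expansion is a positive constant.

For small fixed $\tau>0$, Lemma S.3 with $g=0$ now gives
$$\Lambda\le\Lambda\Big(1+\tau\int b\phi^2\Big)+o_p(1),$$
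that is, $\int b\phi^2\ge-o_p(1)$. For an arbitrary continuous $b$, apply this to $\pm(b-\int b\rho)+\epsilon$ and let $\epsilon\downarrow0$. ∎

## S.5 Proof of Theorem 2

### S.5.1 Technical lemmas

Define $\|g\|_*^2=\|g\|^2+h^3\|dg/ds\|^2$. For $k\le p_0$, choose signs so that $\langle\hat\psi_k,\psi_k\rangle\ge0$.

**Lemma S.5.** *For every $\epsilon>0$, $k\le p_0$ and fixed $p>p_0$,*
$$\|\hat\psi_k-\psi_k\|_*=O_p(\varepsilon_n),\qquad\|\hat\psi_k-\psi_k\|_\infty=O_p(n^\epsilon\varepsilon_n),$$
$$\|\hat\psi_p\|_*=O_p(1),\qquad\|\hat\psi_p\|_\infty=O_p(n^\epsilon h^{-1/2}).$$

**Proof.** By Lemma S.1, $\hat R-R$ satisfies (S.2) with $d_n=\varepsilon_n$. Since the $\omega_k$ are distinct, $|\hat\omega_k-\omega_k|+\|\hat\psi_k-\psi_k\|=O_p(\varepsilon_n)$. The first two bounds follow from
$$\hat\psi_k-\psi_k=(\hat R-R)\hat\psi_k/\hat\omega_k+R(\hat\psi_k/\hat\omega_k-\psi_k/\omega_k).$$

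For $\phi=\hat\psi_p$, equation (S.3) gives, for some random scalars $c_k$,
$$\hat\omega_p\phi=\sum_kc_kS\psi_k+\sum_k\langle S\psi_k,\phi\rangle\zeta_k+a_n(Z+\mathcal R)\phi .$$
Taking $L^2$ norms and using (S.11) shows that $c_k=O_p(a_n)$. Divide by $\hat\omega_p$, which has exact order $a_n$, and apply (S.2) to $\zeta_k$ and to $Z+\mathcal R$. ∎

The next lemma accounts for the dependence of $\hat\psi_p$ on the data.

**Lemma S.6.** *Let $\mathcal B_i(g,g')$ be i.i.d. random bilinear forms in $\boldsymbol g_i$ and $\boldsymbol g_i'$, with $\mathrm E\mathcal B_1(g,g')^2\lesssim\|g\|_\infty^2\|g'\|_\infty^2$. Then*
$$\sup_{\|g\|_*\le1}\Big|n^{-1}\sum_i\mathcal B_i(g,g)-\mathrm E\mathcal B_1(g,g)\Big|=O_p(\vartheta_n).$$

**Proof.** Expand $g$ in the cosine basis, with coefficients $g_l$. Then $\|g\|_*^2=\sum_lw_lg_l^2$, where $w_l\asymp1+h^3l^2$ and $\sum_lw_l^{-1}=O(h^{-3/2})$. Let $D_{ll'}$ be the centered average evaluated at the $l$th and $l'$th basis functions, so that $\mathrm ED_{ll'}^2\lesssim n^{-1}$. By the Cauchy–Schwarz inequality, the squared supremum is at most $\sum_{l,l'}D_{ll'}^2/(w_lw_{l'})$. Its expectation is $O(n^{-1}h^{-3})$. ∎

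For $p\le p_0$, put $\mathcal J_p(g)=m^{-1}\mathrm E(\boldsymbol g_1^{\rm T}A_{1,p}^2\boldsymbol g_1)$.

**Lemma S.7.** *If $m\to\infty$, then uniformly over $\|g\|\le1$,*
$$\mathcal J_p(g)=\min_c\int\Big(g-\sum_{j\le p}c_j\psi_j\Big)^2f+o(1).$$
*If $m$ is fixed, then $\mathcal J_p(g)\asymp\|g\|^2$, and $\mathcal J_{p_0}(g)=\int g^2qf+\langle g,\mathcal Kg\rangle$ for a compact operator $\mathcal K$. In both cases,*
$$m^{-1}\mathrm E|A_{1,p}\boldsymbol\epsilon_1|^2\to s_p^2,\qquad s_p^2>s_{p_0}^2>0\ \text{ for }p<p_0 .$$

**Proof.** For fixed $m$, the eigenvalues of $A_{1,p}$ lie in a fixed interval $[c,1]$ with $c>0$. Separating the diagonal and off-diagonal entries of $A_1^2$ gives the stated decomposition, with a bounded kernel $\mathcal K$.

Now let $m\to\infty$. Put $\Psi=(\boldsymbol\psi_{11},\dots,\boldsymbol\psi_{1p})$ and $H_p=(\int\psi_j\psi_kf)_{j,k\le p}$. On the event $\|m^{-1}\Psi^{\rm T}\Psi-H_p\|\le m^{-1/4}$, the Woodbury identity gives
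$$I-A_{1,p}^2=m^{-1}\Psi\{H_p^{-1}+o(1)\}\Psi^{\rm T}.$$
Given $t_{11}$, the complementary event has uniformly vanishing probability. By exchangeability, it contributes $o(1)$ to $m^{-1}\mathrm E|\boldsymbol g_1|^2$. The vector $m^{-1}\Psi^{\rm T}\boldsymbol g_1$ has mean $(\int\psi_jgf)_{j\le p}$ and variance $O(m^{-1})$. This proves the first formula.

Finally,
$$m^{-1}\mathrm E|A_{1,p}\boldsymbol\epsilon_1|^2=\sigma^2m^{-1}\mathrm E\,\mathrm{tr}A_{1,p}+\sum_{k=p+1}^{p_0}\omega_k\mathcal J_p(\psi_k).$$
The remaining claims follow from $A_{1,p}\ge A_1$ and $m-p\le\mathrm{tr}A_{1,p}\le m$. ∎

### S.5.2 Evaluation of the gain

*Step 1: the residual matrices.* Fix $p'\ge0$, and let $p''=\min(p',p_0)$. Suppressing $i$, write
$$\hat A=\hat A_{i,p'}=(I+\hat L\hat L^{\rm T})^{-1},\qquad A=A_{i,p''}=(I+LL^{\rm T})^{-1}.$$
The $k$th columns of $\hat L$ and $L$ are $\hat\omega_k^{1/2}\hat{\boldsymbol\psi}_{ik}/\tilde\sigma$ and $\omega_k^{1/2}\boldsymbol\psi_{ik}/\sigma$, with the columns of $L$ set to zero for $k>p_0$.

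We can write $\hat L=LD+\Xi$, where $D=I+o_p(1)$ is diagonal and does not depend on $i$. The columns of $\Xi$ are the values at the $t_{ij}$ of functions $\varrho_k$. These are $\hat\omega_k^{1/2}(\hat\psi_k-\psi_k)/\tilde\sigma$ for $k\le p_0$, and $\hat\omega_k^{1/2}\hat\psi_k/\tilde\sigma$ for $k>p_0$. By Lemmas S.1 and S.5, Theorem 1(a) and (S.1),
$$m\|\varrho_k\|_*^2=O_p(h\vartheta_n),\qquad m\|\varrho_k\|_\infty^2+m\|\hat\mu-\mu\|_\infty^2=o_p(1). \tag{S.12}$$

We have
$$A-\hat A=\hat A\{\hat L(D-D^{-1})L^{\rm T}+\hat L\Xi^{\rm T}+\Xi D^{-1}L^{\rm T}\}A ,$$
and $\|\hat A\hat L\|,\|AL\|\le1/2$. Hence, uniformly in $i$ and in the vector $x$,
$$|(\hat A-A)x|\le o_p(1)|L^{\rm T}Ax|+|\Xi^{\rm T}Ax|. \tag{S.13}$$
In particular, $\max_i\|\hat A-A\|=o_p(1)$. Chebyshev's inequality and Lemma S.7 then give
$$\hat\sigma^2_{[p']}\to s^2_{\min(p',p_0)}\quad\text{in probability.} \tag{S.14}$$

*Step 2: the scores.* Now let $p>p_0$, $p'=p-1$ and $\phi=\hat\psi_p$, so that $A=A_i$. For $a=1,2$, put
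$$\hat x_{ia}=\boldsymbol\phi_i^{\rm T}\hat A^a\hat{\boldsymbol\epsilon}_i,\qquad x_{ia}=\boldsymbol\phi_i^{\rm T}A^a\boldsymbol\epsilon_i .$$
Apply (S.13) to $\boldsymbol\epsilon_i$ and to $A\boldsymbol\epsilon_i$, and use (S.12). This gives
$$|\hat x_{ia}-x_{ia}|\le|\boldsymbol\phi_i|\Big\{o_p(1)\Big(1+\sum_{a'=1}^2|L^{\rm T}A^{a'}\boldsymbol\epsilon_i|\Big)+\sum_{a'=1}^2|\Xi^{\rm T}A^{a'}\boldsymbol\epsilon_i|\Big\}. \tag{S.15}$$

Condition on the design. Since $\|AL\|\le1/2$ and $\|L^{\rm T}AL\|\le1$, all moments of $L^{\rm T}A^a\boldsymbol\epsilon_i$ are bounded. Likewise, all $L^\alpha$ norms of $\boldsymbol g_i^{\rm T}A^a\boldsymbol\epsilon_i$ are $O(|\boldsymbol g_i|)$. Lemma S.6 therefore applies to the forms
$$m^{-1}(\boldsymbol g_i^{\rm T}A^a\boldsymbol\epsilon_i)(\boldsymbol g_i'^{\rm T}A^{a'}\boldsymbol\epsilon_i),\qquad m^{-1}\boldsymbol g_i^{\rm T}\boldsymbol g_i'\,(1+|L^{\rm T}A^a\boldsymbol\epsilon_i|^2).$$
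At $g'=g$, their expectations are $O(\|g\|^2)$.

Square (S.15) and sum over $i$, using $|\boldsymbol\phi_i|^2\le m\|\phi\|_\infty^2$ in the terms involving $\Xi$. For small $\epsilon$, we obtain
$$N^{-1}\sum_i(\hat x_{ia}-x_{ia})^2\le o_p(1)+O_p\Big(\|\phi\|_\infty^2\,m\sum_k\|\varrho_k\|_*^2\Big)=o_p(1)+O_p(n^{2\epsilon}\vartheta_n)=o_p(1).$$
Also $\mathrm E(\boldsymbol\epsilon_i\boldsymbol\epsilon_i^{\rm T}\mid\text{design})=\sigma^2A^{-1}$. So Lemma S.6 gives
$$N^{-1}\sum_i\hat x_{i1}\hat x_{i2}=\sigma^2\mathcal J_{p_0}(\phi)+o_p(1),\qquad N^{-1}\sum_i\hat x_{ia}^2=O_p(1). \tag{S.16}$$

*Step 3: adding one component.* The Sherman–Morrison formula gives
$$\hat A_{i,p}\hat{\boldsymbol\epsilon}_i=\hat A\hat{\boldsymbol\epsilon}_i-\gamma_i\hat x_{i1}\hat A\boldsymbol\phi_i,\qquad\gamma_i=\frac{\hat\omega_p}{\tilde\sigma^2+\hat\omega_p\boldsymbol\phi_i^{\rm T}\hat A\boldsymbol\phi_i}.$$
We have $\max_i\hat\omega_p|\boldsymbol\phi_i|^2=O_p(n^{2\epsilon}\vartheta_n)=o_p(1)$. Thus, by (S.16),
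$$N(\hat\sigma^2_{[p-1]}-\hat\sigma^2_{[p]})=\sum_i\big\{2\gamma_i\hat x_{i1}\hat x_{i2}-\gamma_i^2|\hat A\boldsymbol\phi_i|^2\hat x_{i1}^2\big\}=2N\hat\omega_p\{\mathcal J_{p_0}(\phi)+o_p(1)\}.$$
Since $Na_n/r_n\to\chi$, (S.14) yields
$$\frac{G_p}{r_n}=\frac{2\chi}{s_{p_0}^2}\,\frac{\hat\omega_p}{a_n}\,\mathcal J_{p_0}(\hat\psi_p)+o_p(1). \tag{S.17}$$

*Step 4: conclusion.* By (S.11), $\langle\psi_k,\phi\rangle=o_p(1)$ for $k\le p_0$. Lemma S.7 then bounds $\mathcal J_{p_0}(\phi)$ above and below by positive constants, up to $o_p(1)$. With Theorem 1(a), this proves (a).

If $f\equiv1$ and $m\to\infty$, then $\mathcal J_{p_0}(\phi)\to1$ in probability, which proves (c).

Under (B), Theorem 1(b) shows that $\int\psi_k\phi f$ and $\langle\phi,\mathcal K\phi\rangle$ vanish in probability. Since $q$ is continuous, it also gives $\mathcal J_{p_0}(\phi)\to\int\rho qf$. This proves (b). ∎

## S.6 Proofs of Theorem 3 and the corollaries

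**Proof of Theorem 3.** For $p>p_0$, we have $IC(p)-IC(p-1)=P_n-G_p$. Theorem 2 determines the signs of these finitely many increments.

For $p<p_0$, (S.14) gives
$$N^{-1}\{IC(p)-IC(p_0)\}=\log(s_p^2/s_{p_0}^2)-(p_0-p)P_n/N+o_p(1). \tag{S.18}$$
By Lemma S.7, this is positive with probability tending to one whenever $P_n=o_p(N)$. Since $r_n=o(n)$, parts (a)–(c) follow.

For (d), Theorems 1(a) and 2(c) show that $G_{p_0+1}/r_n\to2\Lambda_+/\sigma^2$, and that the later gains are asymptotically no larger.

For criterion (2), the gain at $p>p_0$ is $G_p\{s_{p_0}^2/\sigma^2+o_p(1)\}$, and the same argument applies. ∎

**Proof of Corollary 1.** The penalties in (a) are $o(r_n)$, because $nh/\log^2N\to\infty$.

For (b), note that $2n/r_n\to\infty$, and use (S.18) with $P_n/N=2/m$.

For (c), we have $r_n\log n=o(N)$. Under (B), $2G_{p_{\max}}/r_n\to2c_*>c_*$. ∎

**Proof of Corollary 2.** Put $T_p=\|\hat R-\hat R_{[p]}\|_{\rm HS}$. With probability tending to one, $\hat R_{[p_0]}$ is the best approximation to $\hat R$ of rank $p_0$. Hence $T_{p_0}\le\|\hat R-R\|_{\rm HS}=O_p(\varepsilon_n)$, and the penalty at $p_0$ vanishes in probability. For $p<p_0$, the penalty is nonnegative and the logarithmic term has a strictly larger limit than at $p_0$. This excludes underfitting.

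By Theorem 1(a), $T_{p_0}^2/a_n^2\ge k\Lambda^2-o_p(1)$ for every fixed $k$, so $T_{p_0}/a_n\to\infty$ in probability. For fixed $p>p_0$, we have $T_{p_0}^2-T_p^2=O_p(a_n^2)$, and so $T_p/T_{p_0}\to1$. Moving from $p_0$ to $p$ therefore increases the penalty by
$$(p-p_0)\log(N)\,T_{p_0}\sigma^{-2}\{1+o_p(1)\},$$
while the logarithmic term decreases by only $O_p(a_n)$. This excludes overfitting. ∎
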